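# A SHORT PROOF OF THE BJØRSTAD–MANDEL THEOREM ON THE SPECTRUM OF THE SUM OF TWO ORTHOGONAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Hilbert space is the sum of two closed subspaces, the additive Schwarz method is governed by a sum of two orthogonal projections and the multiplicative method by a product. Bjørstad and Mandel described the spectrum of the sum in terms of that of the product. We give a short proof of their theorem. Its spectral part is reduced to a statement about surjective linear maps, which follows from a change of sign and a difference of squares, and which has no exceptional values. We also correct their bound on the number of conjugate gradient steps in finite dimensions, which can be too small by one.

**AMS(MOS):** 47A10 46C05 15A18 65J10

**Keywords:** Orthogonal Projections, Spectrum, Angles Between Subspaces, Additive Schwarz Method.

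**1. Introduction.** A symmetric, positive definite problem can be solved iteratively by corrections from two subspaces $U$ and $V$, computed either in parallel or one after the other. To compare the two methods, one has to relate the sum $P_U+P_V$ of the orthogonal projections to a product of projections. Bjørstad and Mandel [4, Theorem 4.8 and Corollary 4.9] did this for closed subspaces whose sum is the whole space. Once the eigenspaces for 1 and 2 are split off, the spectrum of the sum consists of the numbers $1\pm\mu$, where $\mu^2$ runs through the spectrum of the product.

Several routes to this result are known. In [4], the sum is brought into block form, and the spectrum is then stated without further proof. The extreme points are found from Gram matrices. The link with the sequential method rests on three lemmas about angles, which use two quoted estimates and weak compactness. The spectrum can also be computed from the normal form of Halmos [8], which requires polar decompositions and operator square roots; see [6, 9]. In finite dimensions, explicit eigenvectors suffice; see, e.g., [10].

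The shortest earlier argument known to us is that of Barraa and Boumazgour [2], which applies to idempotents $P,Q$ in a Banach algebra. For sums, it amounts to the identity

$$(\lambda-1+P)(\lambda-P-Q)(\lambda-1+Q)=\lambda\big((\lambda-1)^2-PQ\big).$$

Inverting the outer factors settles all $\lambda\ne0,1$. To obtain the complete theorem in this way, one must still decompose the space, restrict the product to the appropriate summand, and treat the excluded points by another argument.

Our proof keeps the decomposition and replaces the other steps by Lemma 3.1. A self-adjoint operator is invertible as soon as it is onto, and being onto is an algebraic property. We can therefore test it on vectors $u+v$, $u\in U$, $v\in V$, with no estimates for this nonorthogonal splitting. Beyond a change of sign, the only identity needed is $T^2-\mu^2=(T-\mu)(T+\mu)$, and no value of $\mu$ is excluded.

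The ingredients are classical. The decomposition is that of [4]; compare [8]. The fact that $P_U+P_V-I$ interchanges $U$ and $V$ is basic in [1, 5]. The change of sign is familiar from Young's comparison of the Jacobi and Gauss–Seidel methods [11]. Our contribution is to combine them through surjectivity; the spectral formulas themselves are known.

Section 2 fixes the setting, and Section 3 contains the lemma. In Section 4, we prove the theorem and then deduce the results of [4] on angles and extreme points. Section 5 treats the conjugate gradient method. No result of [4] is used, and its bounds for more than two projections are not considered here.

**2. The additive and multiplicative methods.** Let $H$ be a real or complex Hilbert space of any dimension, and let $H=U+V$ with $U$ and $V$ closed. For a variational problem whose energy inner product is that of $H$, one step of the additive method multiplies the error by $-T$, and one step of the multiplicative method multiplies it by $E$, where

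$$T=P_U+P_V-I,\qquad E=P_{V^\perp}P_{U^\perp}.$$

The operator $T$ is self-adjoint, and by its definition

$$Tu=P_Vu\in V\quad(u\in U),\qquad Tv=P_Uv\in U\quad(v\in V). \tag{2.1}$$

We write $\oplus$ for a direct sum, not necessarily orthogonal, and $P_{X|Y}:Y\to X$ for the restriction of $P_X$ to $Y$. The spectrum $\sigma(A)$ of a bounded operator is the set of scalars $\lambda$ for which $A-\lambda$ is not bijective, and $\rho(A)$ is the spectral radius.

Recall that a bounded self-adjoint operator $A$ has real spectrum, which is nonnegative if $A\ge0$. For real $\lambda$, the kernel of $A-\lambda$ is the orthogonal complement of its range. Hence

$$\lambda\notin\sigma(A)\iff A-\lambda\ \text{ is onto}. \tag{2.2}$$

The main theorem needs no other spectral theory.

**3. Maps which interchange two subspaces.** The following lemma involves no topology. For $\mu\neq0$, it is a form of the usual elimination of one block of unknowns.

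LEMMA 3.1. *Let $L=X\oplus Y$ be a vector space, and let $T:L\to L$ be a one to one linear map with $TX\subset Y$ and $TY\subset X$. Then for every scalar $\mu$,*

$$(T-\mu)L=L\iff(T^2-\mu^2)X=X.$$

*Proof.* Suppose that $T-\mu$ is onto. With $J(x+y)=x-y$, we have $T+\mu=-J(T-\mu)J$, so $T+\mu$ is onto. Hence so is the product $T^2-\mu^2$. This product preserves both $X$ and $Y$, so it maps $X$ onto $X$.

Conversely, suppose that $X=(T-\mu)(T+\mu)X$. Then the range of $T-\mu$ contains $X$. Let $y\in Y$, so that $Ty\in X$. If $\mu\ne0$, then $\mu y=Ty-(T-\mu)y$ shows that $y$ is in the range. If $\mu=0$, then $Ty=T^2x$ for some $x\in X$, and so $y=Tx$. ∎

**4. The spectrum of the sum of two projections.** Define

$$W=U\cap V,\qquad \tilde U=U\cap W^\perp,\qquad U_p=U\cap V^\perp,\qquad U_b=\tilde U\cap U_p^\perp,$$

and define $\tilde V$, $V_p$, $V_b$ by exchanging $U$ and $V$. Since $V=W\oplus\tilde V$, we have $U_p=\tilde U\cap\tilde V^\perp$, so these are the spaces of [4]. Put

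$$H_b=U_b+V_b,\qquad M=P_{U_b|V_b}P_{V_b|U_b}:U_b\to U_b.$$

We can now prove the main result. It contains Theorem 4.8 and the spectral statements of Corollary 4.9 in [4].

THEOREM 4.1. *Let $H=U+V$ with $U$ and $V$ closed.*

*(i) We have $H=W\oplus U_p\oplus V_p\oplus U_b\oplus V_b$, and any two summands are orthogonal, except possibly $U_b$ and $V_b$. In this decomposition,*

$$P_U+P_V=\begin{pmatrix}2I&0&0&0&0\\0&I&0&0&0\\0&0&I&0&0\\0&0&0&I&P_{U_b|V_b}\\0&0&0&P_{V_b|U_b}&I\end{pmatrix}.$$

*(ii) The kernel of $P_U+P_V-2I$ is $W$, and that of $P_U+P_V-I$ is $U_p\oplus V_p$.*

*(iii) The spectrum of $P_U+P_V$ on the remaining summand $H_b$ is*

$$\{1\pm\mu:\ \mu^2\in\sigma(M)\}.$$

*(iv) If $H$ is finite dimensional, then $\dim U_b=\dim V_b=:m$, and $H_b$ contributes exactly $2m$ eigenvalues, counted with multiplicity.*

*Proof.* (i) The sums $U=W\oplus U_p\oplus U_b$ and $V=W\oplus V_p\oplus V_b$ are orthogonal. Also $U_p\perp V$, $V_p\perp U$, and $U_b\cap V_b\subset W\cap W^\perp=\{0\}$. This gives the decomposition. In particular, $H_b=(W\oplus U_p\oplus V_p)^\perp$ is closed.

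By (2.1), $T=I$ on $W$ and $T=0$ on $U_p\oplus V_p$. Being self-adjoint, $T$ then preserves $H_b$. By (2.1) again,

$$TU_b\subset V\cap H_b=V_b,\qquad TV_b\subset U\cap H_b=U_b. \tag{4.1}$$

For $u\in U_b$, the vector $Tu=P_Vu$ thus lies in $V_b$ and equals $P_{V_b}u$. Likewise $Tv=P_{U_b}v$ for $v\in V_b$. This is the block form, and it shows that $M=T^2|_{U_b}$.

(ii) It remains to show that $T$ and $T-I$ are one to one on $H_b$. Let $u\in U_b$ and $v\in V_b$, and compare components using (4.1). If $T(u+v)=0$, then $P_Vu=P_Uv=0$. Thus $u\in U_p$ and $v\in V_p$, so $u=v=0$. If $T(u+v)=u+v$, then $P_Vu=v$ and $P_Uv=u$. Thus $u-v$ is orthogonal to both $V$ and $U$, so $u=v\in U_b\cap V_b=\{0\}$.

(iii) The operators $T|_{H_b}$ and $M=T^2|_{U_b}\ge0$ are self-adjoint, so only real $\mu$ need be considered. By (4.1) and (ii), Lemma 3.1 applies to $H_b=U_b\oplus V_b$. In view of (2.2), it says that $\mu\notin\sigma(T|_{H_b})$ if and only if $\mu^2\notin\sigma(M)$.

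(iv) The map $T$ is one to one from $U_b$ into $V_b$ and from $V_b$ into $U_b$. Hence their dimensions agree, and $\dim H_b=2m$. ∎

We next pass from $M$ to the error operator $E$ of the multiplicative method. For closed subspaces $X$ and $Y$, let

$$\cos(X,Y)=\sup\{|(x,y)|:\ x\in X,\ y\in Y,\ \|x\|\le1,\ \|y\|\le1\}.$$

This number is $\|P_{Y|X}\|$. Since $P_{X|Y}$ is the adjoint of $P_{Y|X}$,

$$\cos^2(X,Y)=\|P_{X|Y}P_{Y|X}\|. \tag{4.2}$$

We also use that the norm of a nonnegative self-adjoint operator on a nonzero space is the largest point of its spectrum.

The following corollary contains Theorems 4.5 and 4.6 and Corollary 4.7 of [4]. The map $S$ in its proof is also used by Bauschke, Khan and Moursi [3], who prove the duality of angles without assuming a closed sum. The argument for $c<1$ is the one given there.

COROLLARY 4.2. *Let $H=U+V$ with $U$ and $V$ closed, and put $c=\|M\|^{1/2}$. Then $\rho(E)=c^2<1$,*

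$$c=\cos(U^\perp,V^\perp)=\cos(\tilde U,V)=\cos(U,\tilde V)=\cos(\tilde U,\tilde V), \tag{4.3}$$

*and*

$$\sigma(P_U+P_V)\setminus\{1,2\}=\{1\pm\mu:\ \mu>0,\ \mu^2\in\sigma(E)\}. \tag{4.4}$$

*On $W^\perp$, the sum $P_U+P_V$ equals $P_{\tilde U}+P_{\tilde V}$. If $W\ne H$, its spectrum there has minimum $1-c$ and maximum $1+c$. In particular, $\rho(E)=\rho(I-P_U-P_V)^2$ when $H=U\oplus V$.*

*Proof.* Since $H=\tilde U\oplus V$, the map $S=P_{V^\perp|\tilde U}$ is a bounded bijection of $\tilde U$ onto $V^\perp$, and so has a bounded inverse. Let $N=T^2|_{\tilde U}=P_UP_V|_{\tilde U}$. This operator is $0$ on $U_p$ and $M$ on $U_b$. For $u\in\tilde U$,

$$ESu=P_{V^\perp}(I-P_U)(u-P_Vu)=P_{V^\perp}(Nu-P_Vu)=SNu.$$

Thus the nonnegative self-adjoint operators $E|_{V^\perp}$ and $N$ are similar. They have the same spectrum, and hence the same norm $c^2$. In the decomposition $H=V^\perp\oplus V$, the second block row of $E$ is zero. Therefore

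$$\sigma(E)\setminus\{0\}=\sigma(E|_{V^\perp})\setminus\{0\}=\sigma(M)\setminus\{0\}, \tag{4.5}$$

and $\rho(E)=c^2$.

For the pair $(V^\perp,U^\perp)$, the operator in (4.2) is $E|_{V^\perp}$. For the pairs $(\tilde U,V)$ and $(\tilde U,\tilde V)$, it is $N$, because $P_V\tilde U\subset V_b$ and $P_UV_b\subset U_b$. Exchanging $U$ and $V$ gives $\cos(U,\tilde V)=\cos(\tilde U,\tilde V)$, which completes (4.3).

Since $S$ is bounded below and $\|P_Vu\|^2=\|u\|^2-\|Su\|^2$ on $\tilde U$, we have $c<1$. Now (4.4) follows from (4.5) and Theorem 4.1.

Finally, $P_U=P_W+P_{\tilde U}$ and $P_V=P_W+P_{\tilde V}$, so the two sums agree on $W^\perp$. If $U_b\ne\{0\}$, then $c^2=\max\sigma(M)$, and Theorem 4.1 gives the extreme points $1\pm c$. If $U_b=\{0\}$, then $V_b=\{0\}$ because $T:V_b\to U_b$ is one to one. In that case $c=0$, and the sum is the identity on $W^\perp$. ∎

The proofs based on [2] or [8] do not need $H=U+V$. Although this hypothesis is part of the theorem of [4], the lemma gives the spectral formula without it as well.

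PROPOSITION 4.3. *For arbitrary closed subspaces $U,V\subset H$, statement (iii) of Theorem 4.1 holds with $H_b$ defined as the closure of $L=U_b\oplus V_b$.*

*Proof.* The decomposition of $H$ gains the orthogonal summand $U^\perp\cap V^\perp$, on which $T=-I$. As before, (4.1) holds, $M=T^2|_{U_b}$, and $T$ is one to one on $L$. If $L=H_b$, the earlier proof applies, so let $L\ne H_b$.

For $z\in H_b$, we have $P_Uz\in U_b$ and $P_Vz\in V_b$, and hence

$$(T-\mu)z+(1+\mu)z\in L.$$

For $\mu\ne-1$, it follows that $T-\mu$ maps $H_b$ onto $H_b$ if and only if it maps $L$ onto $L$. Lemma 3.1 and (2.2) then apply as before.

For $\mu=-1$, the same inclusion shows that $-1\in\sigma(T|_{H_b})$, so we must show that $1\in\sigma(M)$. Otherwise $c=\|M\|^{1/2}<1$, since $0\le M\le I$. Then (4.2) gives $\|u+v\|^2\ge(1-c)(\|u\|^2+\|v\|^2)$ for $u\in U_b$ and $v\in V_b$. This makes $L$ closed, a contradiction. ∎

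**5. An application to the conjugate gradient method.** Let $H=U+V$ be finite dimensional, and use the additive method as a preconditioner for conjugate gradients. In exact arithmetic, the error after $k$ steps has the least norm among the vectors

$$p(P_U+P_V)e_0,\qquad \deg p\le k,\quad p(0)=1,$$

where $e_0$ is the initial error and $p$ is a polynomial; see [7].

COROLLARY 5.1. *In this setting, let $m=\dim U_b=\dim V_b$. The method terminates in at most $2m+2$ steps. It terminates in at most $2m+1$ steps if $e_0\perp U\cap V$ or $e_0\perp U_p\oplus V_p$.*

*Proof.* By Theorem 4.1, $P_U+P_V$ has at most $2m$ eigenvalues other than 1 and 2. None is zero, because $\|P_Ux\|^2+\|P_Vx\|^2=0$ implies $x\perp U+V$. Choose $p$ to vanish at the eigenvalues that occur in the expansion of $e_0$. Under either extra hypothesis, one of the values 2 and 1 does not occur. ∎

Corollary 4.9 of [4] states the bound $2m+1$ with no condition on $e_0$, and in that form it is false. Take $H=\mathbf R^3$ with orthonormal basis $f_1,f_2,f_3$, and let

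$$U=\operatorname{span}\{f_1,f_2\},\qquad V=\operatorname{span}\{f_2,f_3\}.$$

Then $m=0$ and $P_U+P_V=\operatorname{diag}(1,2,1)$. The initial error $e_0=f_1+f_2$ requires two steps, since no polynomial $1-\alpha t$ vanishes at both 1 and 2. The bound $2m+1$ is restored by one preliminary correction from $U\cap V$, which replaces $e_0$ by $(I-P_W)e_0$. In domain decomposition, this is a single solve on the overlap.
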